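# Norm Convergence of Extragradient Algorithms in Hilbert Space: Nonnegative Scalar Stepsizes Cannot Guarantee It, Coordinatewise Stepsizes Can

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether stepsize choice can make extragradient algorithms converge in norm for smooth convex-concave minimax problems in Hilbert space. With nonnegative scalar stepsizes it cannot, even if they are chosen adaptively or at random from finitely many gradient and resolvent evaluations per step. More generally, no Fejér monotone algorithm using such evaluations converges in norm to a solution on all solvable problems. In contrast, for every $\varepsilon>0$ an explicit rule with coordinatewise stepsizes in $[\alpha/(1+\varepsilon),\alpha]$, $\alpha<1/L$, makes Korpelevich's algorithm converge in norm. The rule keeps the ergodic rate, and it keeps linear convergence under an error bound. Used as a relaxation step, it also applies under constraints, to Popov's algorithm with $\tau<1/((2+\varepsilon)L)$, and to continuous quasi-nonexpansive mappings.

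## 1. Introduction

Let $C$ and $D$ be nonempty closed convex sets in real Hilbert spaces $H_1$ and $H_2$, and put $H=H_1\times H_2$ and $E=C\times D$. We are interested in the problem

$$\min_{x\in C}\max_{y\in D}f(x,y),\tag{1.1}$$

where $f$ is differentiable, convex in $x$ and concave in $y$. Throughout, $f$ is $L$-smooth, meaning that its saddle gradient $g=(\nabla_xf,-\nabla_yf)$ is $L$-Lipschitz on $E$, and the set $E^*$ of saddle points is nonempty. The operator $g$ is monotone. For any $\alpha>0$, the saddle points are the solutions of $z=P_E(z-\alpha g(z))$, and

$$\langle g(z),z-s\rangle\ge0\qquad(z\in E,\ s\in E^*).\tag{1.2}$$

### 1.1. Korpelevich's and Popov's algorithms

Korpelevich's algorithm [12] is

$$\bar z_n=P_E(z_n-\alpha g(z_n)),\qquad z_{n+1}=P_E(z_n-\alpha g(\bar z_n)),\tag{1.3}$$

and Popov's algorithm [17] is

$$z_{n+1}=P_E(z_n-\tau g(\bar z_n)),\qquad \bar z_{n+1}=P_E(z_{n+1}-\tau g(\bar z_n)).\tag{1.4}$$

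Wang and Xu examined their stepsizes and gave the following infinite-dimensional result.

**Theorem 1.1.** [21, Theorems 4.5 and 4.6] *The iterates of* (1.3) *with $0<\alpha<1/L$, and those of* (1.4) *with $0<\tau<(\sqrt2-1)/L$, converge weakly to a saddle point.*

The proofs in [21] treat $g$ as inverse strongly monotone. This fails for $f(x,y)=xy$, and we do not assume it. It does hold for the problems of Section 3, the only ones to which we apply Theorem 1.1.

### 1.2. Earlier work on norm convergence

Weak convergence without norm convergence is known for the Krasnosel'skii iteration [6], gradient flows [1], the proximal point algorithm [7], alternating and averaged projections [11, 4], and gradient projection [22]. Each of these examples is built for a particular iteration.

The norm convergent variants known to us use one of two devices. The first is a Halpern or Tikhonov term [9, 13], which pulls the iterates toward an anchor. Its weights are not summable, which in general rules out linear convergence. The second is a hybrid step [2, 14, 19], which projects the starting point onto an outer approximation of $E^*$. Both devices give up *Fejér monotonicity*, the property that $\|z_{n+1}-s\|\le\|z_n-s\|$ for all $s\in E^*$.

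This leaves two questions. Can a better choice of stepsizes replace these devices? Must Fejér monotonicity be given up? We answer both, in a model where each step uses finitely many gradient or resolvent evaluations.

- No rule for nonnegative scalar stepsizes guarantees norm convergence, and neither does any Fejér monotone algorithm. If such an algorithm always converges weakly to a solution, then on some problem with a unique solution it never reduces its initial error by more than one percent. For randomized algorithms this holds with probability at least $0.99$ (Theorem 3.3).
- Stepsizes that depend on the direction, and differ from one another by a factor of at most $1+\varepsilon$, do guarantee norm convergence (Theorems 4.3 and 4.4). This follows from a general compactness principle (Theorem 4.1).

In particular, norm convergence on all problems is compatible with the bound $\|z_m-s\|\le\Lambda\|z_n-s\|$ for all $m\ge n$ and $s\in E^*$ exactly when $\Lambda>1$ (Corollary 4.5).

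Several ingredients are borrowed. The negative result uses Hundal's curve [11], the hiding of coordinates from an oracle [16], and smoothing by infimal convolution as in [8]. The positive result uses Fejér monotonicity in a variable metric, as developed by Combettes and Vũ [5]. Scaled correction steps appear in [20], and finite-rank changes of metric go back to Shor [18]. To our knowledge, choosing the metric so as to force compactness of the iterates is new.

## 2. Preliminaries

We need three lemmas. The first is the standard extragradient estimate (cf. [15]).

**Lemma 2.1.** *Let $z,a,a'\in H$, $\bar z=P_E(z-a)$ and $\tilde z=P_E(z-a')$. For every $u\in E$,*

$$\|\tilde z-u\|^2\le\|z-u\|^2-\|z-\bar z\|^2+\|a-a'\|^2-2\langle a',\bar z-u\rangle .$$

*Proof.* The variational characterizations of the two projections give

$$\|z-\tilde z\|^2+\|\tilde z-u\|^2-\|z-u\|^2\le2\langle a',u-\tilde z\rangle,$$

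$$\|z-\bar z\|^2+\|\tilde z-\bar z\|^2-\|z-\tilde z\|^2\le2\langle a,\tilde z-\bar z\rangle.$$

Add these and use $2\langle a-a',\tilde z-\bar z\rangle-\|\tilde z-\bar z\|^2\le\|a-a'\|^2$. $\square$

Call $h:H_1\to[0,\infty)$ *admissible* if it is convex, 1-Lipschitz and has a zero. The Moreau envelope

$$\varphi_h(x)=\min_{\xi\in H_1}\Big\{\tfrac12h(\xi)^2+\tfrac12\|x-\xi\|^2\Big\}$$

is convex, and its minimizers are the zeros of $h$. Its gradient is 1-Lipschitz and equals $x-\xi$, where $\xi$ attains the minimum [3, Chapter 12].

For $x\in H_1$ and $\lambda\ge0$, we call the unique minimizer of

$$\xi\mapsto\tfrac12h(\xi)^2+\frac{\|x-\xi\|^2}{2(1+\lambda)}\tag{2.1}$$

the *witness* of $(x,\lambda)$ for $h$.

**Lemma 2.2.** *Let $\xi$ be the witness of $(x,\lambda)$ for an admissible $h$, and let $q=(x-\xi)/(1+\lambda)$.*

(a) *$(I+\lambda\nabla\varphi_h)^{-1}x=\xi+q$. At this point $\varphi_h$ has gradient $q$ and value $\frac12(h(\xi)^2+\|q\|^2)$.*

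(b) *If $h(x)>0$, then $h(\xi)>0$.*

(c) *Let $h'$ be admissible. If $h'=h$ near $\xi$, or if $h'\ge h$ and $h'(\xi)=h(\xi)$, then $\xi$ is also the witness of $(x,\lambda)$ for $h'$.*

*Proof.* Optimality in (2.1) means that $q\in\partial(\frac12h^2)(\xi)$. Hence $\xi$ attains the minimum defining $\varphi_h(\xi+q)$. Since $\xi+q+\lambda q=x$, we get (a).

If $h(\xi)=0$, then $0\le h^2\le\|\cdot-\xi\|^2$, so $q=0$ and $x=\xi$. This proves (b).

In both cases of (c), $\xi$ is a local minimizer of the strongly convex function (2.1) formed with $h'$. $\square$

The last lemma discretizes Hundal's curve.

**Lemma 2.3.** *Let $\{e_m\}_{m\ge0}$ be orthonormal and $0<\delta<1$. There are unit vectors $p_0=e_0,p_1,p_2,\dots$ and integers $0=m_0\le m_1\le\cdots$ tending to infinity such that $\kappa_j:=\langle p_j,p_{j+1}\rangle\in[0,1]$ and*

(a) *$p_j\in\operatorname{span}\{e_{m_j},e_{m_j+1}\}$;*

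(b) *$\prod_j\kappa_j\ge1-\delta$;*

(c) *$\langle p_l,\kappa_jp_j-p_{j+1}\rangle\le0$ whenever $l\ge j$.*

*Proof.* For $t\in[m,m+1]$ put

$$p(t)=\cos\tfrac{\pi(t-m)}2\,e_m+\sin\tfrac{\pi(t-m)}2\,e_{m+1}.$$

Divide $[m,m+1]$ into $K_m$ equal parts, where $\sum_m\pi^2/(8K_m)\le\delta$. List all division points as $0=t_0<t_1<\cdots$, and set $p_j=p(t_j)$ and $m_j=\lfloor t_j\rfloor$. Then (a) holds. Property (b) follows from

$$\sum_j(1-\kappa_j)=\sum_mK_m\Big(1-\cos\frac{\pi}{2K_m}\Big)\le\delta.$$

Fix $t\in[m,m+1]$. On $[0,t]$, the function $r\mapsto\langle p(r),p(t)\rangle$ is zero for $r\le m-1$. It equals $\sin\frac{\pi(r-m+1)}2\cos\frac{\pi(t-m)}2$ for $m-1\le r\le m$, and $\cos\frac{\pi(t-r)}2$ for $m\le r\le t$. So it is nonnegative and nondecreasing, which gives (c) for $l>j$. For $l=j$, (c) is an equality. $\square$

## 3. Scalar Stepsize Choice

In this section $H_1$ and $H_2$ are separable, $H_1$ is infinite-dimensional, $E=H$, and $L=1$ by scaling. Fix a starting point $z_0=(x_0,y_0)$. Let $\mathcal P$ consist of the functions

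$$f(x,y)=\varphi(x)-\tfrac12\|y-y_0\|^2,$$

where $\varphi$ is convex, has a 1-Lipschitz gradient and attains its minimum. A negative result for $\mathcal P$ applies to every larger class of problems.

### 3.1. Forward algorithms

A *call* is a pair $(w,\lambda)\in H\times[0,\infty)$. Its *answer* is $(w',f(w'),g(w'))$, where $w'=(I+\lambda g)^{-1}w$. The case $\lambda=0$ is an ordinary evaluation of $f$ and $g$.

An *algorithm* repeatedly either makes a call or outputs its next iterate. Each decision is a Borel function of a random seed and the earlier answers. We require that, for each $f\in\mathcal P$, it almost surely outputs an infinite sequence $z_1,z_2,\dots$. There is no restriction on its memory, on where it calls, or on the finite number of calls between outputs.

**Definition 3.1.** An algorithm is *forward* if, for each $f\in\mathcal P$, almost surely

$$\langle z_{n+1}-z_n,d\rangle\ge0\qquad(n\ge0)$$

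whenever $E^*$ contains a ray $\{s+td:t\ge0\}$.

**Proposition 3.2.** *An algorithm is forward if, for each $f\in\mathcal P$, almost surely one of the following holds.*

(a) *Each step $z_{n+1}-z_n$ is a nonnegative linear combination of earlier steps and of vectors $-g(w)$, $w\in H$.*

(b) *For each $n$ there is a finite number $\beta_n$ such that $\|z_{n+1}-s\|^2\le\|z_n-s\|^2+\beta_n$ for all $s\in E^*$.*

*Proof.* Let $s+td\in E^*$ for all $t\ge0$. By (1.2), $\langle g(w),w-s-td\rangle\ge0$ for all $t\ge0$, so $\langle-g(w),d\rangle\ge0$. Induction on $n$ settles (a). In case (b), replace $s$ by $s+td$, divide by $t$ and let $t\to\infty$. $\square$

Case (a) contains the unconstrained algorithms (1.3) and (1.4) with arbitrary nonnegative stepsizes. It also contains the proximal point algorithm, and the heavy ball and Nesterov methods with nonnegative parameters. Case (b) contains all Fejér monotone algorithms.

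### 3.2. Weak convergence is the best possible guarantee

**Theorem 3.3.** *Consider a forward algorithm such that, for each $f\in\mathcal P$, almost surely some subsequence of $\{z_n\}$ converges weakly to a saddle point. For every $\eta\in(0,1)$ there is $f\in\mathcal P$ with a unique saddle point $z^*\ne z_0$ such that, with probability at least $1-\eta$,*

$$\|z_n-z^*\|\ge(1-\eta)\|z_0-z^*\|\qquad\text{for all }n.\tag{3.1}$$

*In particular, no forward algorithm converges almost surely in norm to a saddle point for every $f\in\mathcal P$.*

The proof builds a problem that, during successive periods of time, cannot be distinguished from problems having a ray of solutions in the direction $p_0,p_1,\dots$. A forward algorithm has to follow these rays.

*Proof.* **Step 1: the problems.** Put $\delta=\eta/4$ and $\eta_j=2^{-j-1}\delta$ for $j\ge0$. Take an orthonormal basis $\{e_m\}_{m\ge0}\cup\{b_i\}_{i\ge1}$ of $H_1$, and choose the origin so that $z_0=(e_0,0)$. With the notation of Lemma 2.3, define

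$$\ell_j(x)=\max\Big(\{\langle x,\kappa_jp_j-p_{j+1}\rangle\}\cup\{|\langle x,e_m\rangle|:m<m_j\}\Big).$$

This function is convex, positively homogeneous and 1-Lipschitz. It does not depend on the coordinates $\langle x,b_i\rangle$, and Lemma 2.3 gives

$$\ell_j(p_l)\le0\qquad(l\ge j).\tag{3.2}$$

Let $u=\sum_iu_ib_i$, where $u_i$ is uniformly distributed on $[0,2^{-i}\delta]$. We take the $u_i$ independent of one another and of the seed. Note that $\|u\|\le\delta$.

For nonrandom weights $1=\mu_0\ge\mu_1\ge\cdots>0$, to be chosen in Step 3, set

$$\gamma^u(x)=\sup_{i\ge1}2^{-i}|\langle x,b_i\rangle-u_i|,\qquad h_j^u=\max\{\gamma^u,\mu_0\ell_0,\dots,\mu_j\ell_j\},\qquad h^u=\sup_jh_j^u.$$

These functions vanish at $u$ and are admissible. Since $m_j\to\infty$, the only zero of $h^u$ is $u$.

By the *run on $h$* we mean the run of the algorithm on $\varphi_h(x)-\frac12\|y\|^2$. This function belongs to $\mathcal P$, and its set of saddle points is $\{h=0\}\times\{0\}$. By Lemma 2.2(a), the answer to a call $((x,y),\lambda)$ is determined by the call, the witness $\xi$ of $(x,\lambda)$, and $h(\xi)$.

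By strong convexity of (2.1), witnesses depend continuously on $(x,\lambda,u)$, so the events below are measurable. Until the end of Step 4, probabilities refer jointly to $u$ and the seed.

**Step 2: no call finds a solution.** Fix $j$ and $\mu_0,\dots,\mu_j$. We claim that, almost surely, every call $((x,y),\lambda)$ in the run on $h_j^u$ has $\gamma^u(x)>0$.

Suppose that call number $t$ is the first with $\gamma^u(x)=0$. By Lemma 2.2(b), the finitely many earlier witnesses satisfy $h_j^u(\xi)>0$. Choose $k$ such that $2^{-k}(\|\xi\|+1)<h_j^u(\xi)$ for all of them, and let $u'=\sum_{i\le k}u_ib_i$.

The terms with $i>k$ in $\gamma^u$ and in $\gamma^{u'}$ are at most $2^{-k}(\|\cdot\|+1)$. Hence $h_j^{u'}=h_j^u$ near each earlier witness. By Lemma 2.2(c) and induction, the runs on these two functions have the same first $t$ calls.

Since $\gamma^u(x)=0$, it follows that $u_{k+1}$ equals the $b_{k+1}$-coordinate of call number $t$ in the run on $h_j^{u'}$. That coordinate is a function of the seed and of $u_1,\dots,u_k$. For fixed $t$ and $k$ the equality therefore has probability zero. A countable union proves the claim.

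By Lemma 2.2(b) we conclude that, almost surely,

$$h_j^u(\xi)>0\quad\text{for every witness }\xi\text{ in the run on }h_j^u.\tag{3.3}$$

**Step 3: choice of the weights.** We also choose nonrandom integers $0=N_0<N_1<\cdots$. Suppose $\mu_0,\dots,\mu_j$ and $N_j$ are fixed. Write $x_n^j$ for the $H_1$-component of the $n$th iterate in the run on $h_j^u$.

By (3.2), $h_j^u$ vanishes on the rays from $u$ in the directions $p_j$ and $p_{j+1}$. Since the algorithm is forward, almost surely

$$\langle x_n^j,p_j\rangle\ \text{ and }\ \langle x_n^j,p_{j+1}\rangle\ \text{ are nondecreasing in }n.\tag{3.4}$$

Every zero of $h_j^u$ satisfies $\ell_j\le0$. The hypothesis on weak subsequences therefore gives, almost surely,

$$\liminf_n\,\langle x_n^j,\kappa_jp_j-p_{j+1}\rangle\le0.$$

Choose $N_{j+1}>N_j$ so that, with probability at least $1-\eta_j$,

$$\langle x_n^j,\kappa_jp_j-p_{j+1}\rangle\le\eta_j\quad\text{for some }n\in[N_j,N_{j+1}].\tag{3.5}$$

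Only finitely many calls precede output number $N_{j+1}$. By (3.3), we can choose $\mu_{j+1}\in(0,\mu_j]$ so that, with probability at least $1-\eta_j$, the witnesses of all these calls satisfy

$$\mu_{j+1}\|\xi\|\le h_j^u(\xi).\tag{3.6}$$

This completes the induction.

**Step 4: the run on $h^u$.** With probability at least $1-2\delta$, the statements (3.4)–(3.6) hold for all $j$. Assume that they do.

Since $h_j^u\le h^u\le\max\{h_j^u,\mu_{j+1}\|\cdot\|\}$, the functions $h^u$ and $h_j^u$ agree at the witnesses in (3.6). By Lemma 2.2(c), their runs coincide up to output $N_{j+1}$.

Let $z_n=(x_n,y_n)$ be the iterates of the run on $h^u$, and put $a_j=\langle x_{N_j},p_j\rangle$. With $n$ as in (3.5), property (3.4) gives

$$a_{j+1}\ge\langle x_n,p_{j+1}\rangle\ge\kappa_j\langle x_n,p_j\rangle-\eta_j\ge\kappa_ja_j-\eta_j.$$

As $a_0=1$, we obtain $a_j\ge\prod_i\kappa_i-\sum_i\eta_i\ge1-2\delta$.

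The unique saddle point is $z^*=(u,0)$, and $u$ is orthogonal to every $p_j$. For $N_j\le n\le N_{j+1}$, (3.4) yields

$$\|z_n-z^*\|\ge\langle x_n,p_j\rangle\ge a_j\ge1-2\delta.$$

Since $1\le\|z_0-z^*\|\le1+\delta$, this implies (3.1). By Fubini's theorem, there is a fixed $u$ for which (3.1) has probability at least $1-2\delta\ge1-\eta$ over the seed. $\square$

**Corollary 3.4.** *Replace the stepsizes in* (1.3) *or* (1.4) *by nonnegative numbers, which may differ between the two half-steps and are selected by any algorithm in the sense of Section 3.1. Then for some $f\in\mathcal P$, with positive probability, $\{z_n\}$ does not converge in norm to a saddle point.*

*For each constant stepsize allowed in Theorem 1.1 and each $\eta\in(0,1)$, there is $f\in\mathcal P$ for which $\{z_n\}$ converges weakly to the unique saddle point and satisfies* (3.1).

*Proof.* Combine Proposition 3.2(a) with Theorems 3.3 and 1.1. $\square$

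## 4. Relaxation to Coordinatewise Stepsizes

We return to arbitrary Hilbert spaces and to the constrained problem (1.1).

### 4.1. The stepsize rule

Fix $\varepsilon>0$, weights $c_j>0$ with $\sum_{j\ge1}c_j=1$, and tolerances $\delta_j>0$ with $\delta_j\to0$. For example, take $c_j=\delta_j=2^{-j}$.

For each $j\ge1$ we maintain a finite-dimensional subspace $V_n^j$, starting from $V_0^j=\{0\}$. Let $\Pi_n^j$ be the orthogonal projection onto $V_n^j$, and put

$$M_n=I+\varepsilon\sum_{j\ge1}c_j(I-\Pi_n^j),\qquad B_n=M_n^{-1}.$$

Suppose that some method proposes a move from $z_n$ to a point $\tilde z_n$.

**Rule (R).** Set

$$z_{n+1}=z_n+B_n(\tilde z_n-z_n).\tag{4.1}$$

For each $j\le n+1$ with $\operatorname{dist}(z_{n+1}-z_0,V_n^j)>\delta_j$, choose a finite-dimensional subspace $V_{n+1}^j\supset V_n^j$ such that

$$\operatorname{dist}(z_{n+1}-z_0,V_{n+1}^j)\le\delta_j/2.$$

For all other $j$, let $V_{n+1}^j=V_n^j$.

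We have $I\le M_{n+1}\le M_n\le M_0=(1+\varepsilon)I$. Thus $(1+\varepsilon)^{-1}I\le B_n\le I$.

There are two simple ways to enlarge the subspaces. In any Hilbert space one can adjoin the vector $z_{n+1}-z_0$. If $H$ has an orthonormal basis $\{e_i\}_{i\ge1}$, one can instead take $V_n^j=\operatorname{span}\{e_1,\dots,e_{k_n^j}\}$ and raise $k_n^j$ to the least value that meets the requirement. Then $B_n$ is diagonal and is described by the integers $k_n^j$.

In the diagonal case, an unconstrained proposal $\tilde z_n=z_n-\alpha g(\bar z_n)$ becomes a step in which coordinate $i$ has the stepsize

$$\alpha_{n,i}=\frac{\alpha}{1+\varepsilon\sum_{j:\,k_n^j<i}c_j}\in\Big[\frac\alpha{1+\varepsilon},\,\alpha\Big].\tag{4.2}$$

For $u\in H$, write $\Phi_n(u)=\langle M_n(z_n-u),z_n-u\rangle$, so that

$$\|z_n-u\|^2\le\Phi_n(u)\le(1+\varepsilon)\|z_n-u\|^2.\tag{4.3}$$

**Theorem 4.1.** *Let $\{z_n\}$ be generated by Rule* (R) *from arbitrary proposals $\tilde z_n$.*

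(a) *For all $u\in H$ and $n\ge0$,*

$$\Phi_{n+1}(u)-\Phi_n(u)\le\|\tilde z_n-u\|^2-\|z_n-u\|^2.\tag{4.4}$$

(b) *Suppose that for one point $s\in H$,*

$$\Gamma:=\sup_{N\ge0}\sum_{n<N}\big(\|\tilde z_n-s\|^2-\|z_n-s\|^2\big)<\infty.$$

*Then $\{z_n\}$ is relatively compact in norm. With $R=\|z_0-s\|$, the number of enlargements of the $j$th subspace is at most*

$$\frac4{3\delta_j^2}\left(R+\sqrt{\frac{(1+\varepsilon)R^2+\Gamma}{\varepsilon c_j}}\right)^2.\tag{4.5}$$

*Proof.* Put $d=\tilde z_n-z_n$. Since $M_nB_n=I$ and $B_n\le I$,

$$\begin{aligned}\langle M_n(z_{n+1}-u),z_{n+1}-u\rangle&=\Phi_n(u)+2\langle d,z_n-u\rangle+\langle B_nd,d\rangle\\&\le\Phi_n(u)+\|\tilde z_n-u\|^2-\|z_n-u\|^2.\end{aligned}$$

Let $Q_n^j=\Pi_{n+1}^j-\Pi_n^j$. For fixed $j$, these are orthogonal projections with mutually orthogonal ranges. Since $M_n-M_{n+1}=\varepsilon\sum_jc_jQ_n^j$, we obtain

$$\Phi_{n+1}(u)+\varepsilon\sum_jc_j\|Q_n^j(z_{n+1}-u)\|^2\le\Phi_n(u)+\|\tilde z_n-u\|^2-\|z_n-u\|^2.\tag{4.6}$$

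This proves (a).

For (b), sum (4.6) with $u=s$. By (4.3), the sequence $\{z_n\}$ is bounded. Moreover, for each $j$,

$$\sum_n\|Q_n^j(z_{n+1}-s)\|^2\le\frac{(1+\varepsilon)R^2+\Gamma}{\varepsilon c_j}.$$

Bessel's inequality gives $\sum_n\|Q_n^j(s-z_0)\|^2\le R^2$. By Minkowski's inequality,

$$\Big(\sum_n\|Q_n^j(z_{n+1}-z_0)\|^2\Big)^{1/2}\le R+\sqrt{\frac{(1+\varepsilon)R^2+\Gamma}{\varepsilon c_j}}.$$

Whenever the $j$th subspace is enlarged,

$$\|Q_n^j(z_{n+1}-z_0)\|^2=\operatorname{dist}^2(z_{n+1}-z_0,V_n^j)-\operatorname{dist}^2(z_{n+1}-z_0,V_{n+1}^j)>\tfrac34\delta_j^2.$$

The bound (4.5) follows.

Hence $V^j=\bigcup_nV_n^j$ is finite-dimensional. By the rule, $\operatorname{dist}(z_n-z_0,V^j)\le\delta_j$ for all $n\ge j$. The projections of the bounded sequence $\{z_n-z_0\}$ onto $V^j$ have a finite $\delta_j$-net, so $\{z_n\}$ has a finite $2\delta_j$-net. As $\delta_j\to0$, the sequence is totally bounded. $\square$

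By part (a), an estimate obtained by summing the decrease of squared distances survives the modification, with the initial squared distance multiplied by $1+\varepsilon$. Part (b) supplies the compactness used in finite-dimensional convergence proofs. Here is a first application.

**Corollary 4.2.** *Let $T:H\to H$ be continuous and have a fixed point. Assume that $\|Tz-s\|\le\|z-s\|$ for all $z\in H$ and all fixed points $s$. Then Rule* (R) *with $\tilde z_n=\frac12(z_n+Tz_n)$ converges in norm to a fixed point of $T$.*

*Proof.* For a fixed point $s$, the parallelogram law gives

$$\|\tilde z_n-s\|^2\le\|z_n-s\|^2-\tfrac14\|Tz_n-z_n\|^2.$$

By Theorem 4.1, $\Phi_n(s)$ is nonincreasing, $Tz_n-z_n\to0$, and $\{z_n\}$ has a norm cluster point $z^*$. Continuity gives $Tz^*=z^*$. The nonincreasing sequence $\Phi_n(z^*)$ has a subsequence tending to zero, so $z_n\to z^*$. $\square$

### 4.2. Korpelevich's algorithm

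Apply Rule (R) to the proposal

$$\bar z_n=P_E(z_n-\alpha g(z_n)),\qquad\tilde z_n=P_E(z_n-\alpha g(\bar z_n)).\tag{4.7}$$

The projections are the usual ones. The points $\bar z_n$ lie in $E$, but $z_n$ may not. We therefore use any $L$-Lipschitz extension of $g$ to $H$, such as $g\circ P_E$. The extension need not be monotone.

**Theorem 4.3.** *Let $f$ be convex-concave and $L$-smooth with $E^*\neq\emptyset$, and let $0<\alpha<1/L$ and $\varepsilon>0$. The sequences $\{z_n\}$ and $\{\bar z_n\}$ generated by* (4.7) *and Rule* (R) *converge in norm to the same saddle point $z^*$. In addition:*

(a) *$\|z_m-s\|\le\sqrt{1+\varepsilon}\,\|z_n-s\|$ for all $m\ge n$ and $s\in E^*$.*

(b) *$\displaystyle\sum_n\|z_n-\bar z_n\|^2\le\frac{(1+\varepsilon)\operatorname{dist}^2(z_0,E^*)}{1-\alpha^2L^2}$.*

(c) *The averages $(\hat x_N,\hat y_N)=\frac1N\sum_{n<N}\bar z_n$ satisfy*

$$f(\hat x_N,y)-f(x,\hat y_N)\le\frac{(1+\varepsilon)\|z_0-(x,y)\|^2}{2\alpha N}\qquad((x,y)\in E).$$

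(d) *Suppose that, for some $\kappa\ge1$, the error bound $\operatorname{dist}(z,E^*)\le\kappa\|z-P_E(z-\alpha g(z))\|$ holds for all $z\in H$ near $z^*$. Then*

$$\|z_n-z^*\|^2=O(\rho^n),\qquad\rho=1-\frac{1-\alpha^2L^2}{(1+\varepsilon)\kappa^2}.$$

*Proof.* Let $r_n=\|z_n-\bar z_n\|$. For $u\in E$, (4.4) and Lemma 2.1 give

$$\begin{aligned}\Phi_{n+1}(u)-\Phi_n(u)&\le\|\tilde z_n-u\|^2-\|z_n-u\|^2\\&\le-(1-\alpha^2L^2)r_n^2-2\alpha\langle g(\bar z_n),\bar z_n-u\rangle.\end{aligned}\tag{4.8}$$

For $u=s\in E^*$, the inner product is nonnegative by (1.2). So $\Phi_n(s)$ is nonincreasing, and (4.3) gives (a). Summation gives (b).

Theorem 4.1(b) applies with $\Gamma=0$, so $\{z_n\}$ has a norm cluster point $z^*$. Since $r_n\to0$, continuity gives $z^*=P_E(z^*-\alpha g(z^*))$, and hence $z^*\in E^*$. Now (a) with $s=z^*$ shows that $z_n\to z^*$. As $r_n\to0$, also $\bar z_n\to z^*$.

For (c), write $\bar z_n=(\bar x_n,\bar y_n)$ and $u=(x,y)$. Convexity and concavity imply

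$$f(\bar x_n,y)-f(x,\bar y_n)\le\langle g(\bar z_n),\bar z_n-u\rangle.$$

Sum (4.8) and apply Jensen's inequality.

For (d), let $A_n=\inf_{s\in E^*}\Phi_n(s)$. Because $z_n\to z^*$ in norm, the error bound applies at $z_n$ for large $n$ and gives $A_n\le(1+\varepsilon)\kappa^2r_n^2$. For such $n$, (4.8) yields

$$A_{n+1}\le A_n-(1-\alpha^2L^2)r_n^2\le\rho A_n.$$

Finally, for $s\in E^*$, both $\|z_n-s\|^2$ and $\|z^*-s\|^2=\lim_m\|z_m-s\|^2$ are at most $\Phi_n(s)$. Therefore $\|z_n-z^*\|^2\le4A_n$. $\square$

### 4.3. Popov's algorithm

Starting from $z_0,\bar z_0\in E$, let

$$\begin{cases}\tilde z_n=P_E(z_n-\tau g(\bar z_n)),\\ z_{n+1}=z_n+B_n(\tilde z_n-z_n),\\ \bar z_{n+1}=P_E(z_{n+1}-\tau g(\bar z_n)),\end{cases}\tag{4.9}$$

with $B_n$ given by Rule (R). Here $g$ is evaluated once per iteration, and only on $E$.

**Theorem 4.4.** *Let $f$ be convex-concave and $L$-smooth with $E^*\neq\emptyset$. If $\varepsilon>0$ and $0<\tau<1/((2+\varepsilon)L)$, then the sequences $\{z_n\}$ and $\{\bar z_n\}$ in* (4.9) *converge in norm to the same saddle point.*

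*Proof.* Put $\sigma=\tau L$, $r_n=\|z_n-\bar z_n\|$ and $d_n=\|\bar z_n-\bar z_{n-1}\|$. For $n\ge1$ and $s\in E^*$, Lemma 2.1, (1.2) and (4.4) give

$$\Phi_{n+1}(s)-\Phi_n(s)\le\|\tilde z_n-s\|^2-\|z_n-s\|^2\le-r_n^2+\sigma^2d_n^2.\tag{4.10}$$

Since $P_E$ is nonexpansive, $\|\tilde z_n-\bar z_n\|\le\sigma d_n$. Also $\|B_n\|\le1$, $\|I-B_n\|\le\varepsilon$, and

$$z_{n+1}-\bar z_n=(I-B_n)(z_n-\bar z_n)+B_n(\tilde z_n-\bar z_n).$$

It follows that

$$d_{n+1}\le r_{n+1}+\varepsilon r_n+\sigma d_n\qquad(n\ge1).$$

Let $S_N=(\sum_{n=1}^Nr_n^2)^{1/2}$ and $\Delta_N=(\sum_{n=1}^Nd_n^2)^{1/2}$. Minkowski's inequality gives $\Delta_N\le d_1+(1+\varepsilon)S_N+\sigma\Delta_N$. By the assumption on $\tau$,

$$\sigma\Delta_N\le\theta S_N+d_1,\qquad\text{where }\theta=\frac{(1+\varepsilon)\sigma}{1-\sigma}<1.$$

Summing (4.10), we obtain

$$-\Phi_1(s)\le\sum_{n=1}^N\big(\|\tilde z_n-s\|^2-\|z_n-s\|^2\big)\le-S_N^2+(\theta S_N+d_1)^2.$$

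Since $\theta<1$, the numbers $S_N$, and hence $\Delta_N$, are bounded. The same inequality shows that $\Gamma<\infty$.

By Theorem 4.1(b), some subsequence $z_{n_k}$ converges in norm to a point $z^*$. As $r_n\to0$ and $d_n\to0$, both $\bar z_{n_k}$ and $\bar z_{n_k-1}$ tend to $z^*$. Passing to the limit in $\bar z_n=P_E(z_n-\tau g(\bar z_{n-1}))$ shows that $z^*\in E^*$.

By (4.10), for $m\ge n_k\ge1$,

$$\|z_m-z^*\|^2\le\Phi_{n_k}(z^*)+\sigma^2\sum_{n\ge n_k}d_n^2.$$

The right side tends to zero as $k\to\infty$. Thus $z_n\to z^*$, and $\bar z_n\to z^*$ as well. $\square$

**Remark 4.1.** For $\varepsilon\le\sqrt2-1$, Theorem 4.4 covers the whole range of $\tau$ in Theorem 1.1. By taking $\varepsilon$ small, it covers any $\tau<1/(2L)$, the range used for ergodic rates of the unmodified algorithm in [10].

### 4.4. The exact loss of Fejér monotonicity

**Corollary 4.5.** *Let $H_1$ and $H_2$ be as in Section 3, and let $\Lambda\ge1$. The following are equivalent.*

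(a) *There is an algorithm in the sense of Section 3.1 that, on every unconstrained 1-smooth convex-concave problem with a saddle point, almost surely converges in norm to a saddle point and satisfies*

$$\|z_m-s\|\le\Lambda\|z_n-s\|\qquad(m\ge n,\ s\in E^*).$$

(b) *$\Lambda>1$.*

*Proof.* If $\Lambda=1$, an algorithm as in (a) is forward by Proposition 3.2(b), which contradicts Theorem 3.3. If $\Lambda>1$, use Theorem 4.3 with $\alpha=\frac12$, $\varepsilon=\Lambda^2-1$ and the stepsizes (4.2). $\square$

## 5. Conclusion

The weak convergence of Korpelevich's and Popov's algorithms cannot be upgraded by choosing nonnegative scalar stepsizes from gradient or resolvent information. The same obstruction applies to every Fejér monotone algorithm with that information. An arbitrarily small dependence of the stepsize on the direction removes it. For Korpelevich's algorithm, the summed residual bound and the ergodic bound then change only by the factor $1+\varepsilon$, and linear convergence under an error bound is retained.

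Unlike anchored methods, Rule (R) does not prescribe which saddle point is reached. We have not shown that it preserves last-iterate residual rates. The question from [21] of the largest admissible stepsize in Popov's algorithm is not addressed here.

## References

[1] Baillon, J.-B. Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. *J. Funct. Anal.* **28** (1978), 369–376.

[2] Bauschke, H. H.; Combettes, P. L. A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. *Math. Oper. Res.* **26** (2001), 248–264.

[3] Bauschke, H. H.; Combettes, P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* 2nd ed., Springer, 2017.

[4] Bauschke, H. H.; Matoušková, E.; Reich, S. Projection and proximal point methods: convergence results and counterexamples. *Nonlinear Anal.* **56** (2004), 715–738.

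[5] Combettes, P. L.; Vũ, B. C. Variable metric quasi-Fejér monotonicity. *Nonlinear Anal.* **78** (2013), 17–31.

[6] Genel, A.; Lindenstrauss, J. An example concerning fixed points. *Israel J. Math.* **22** (1975), 81–86.

[7] Güler, O. On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.* **29** (1991), 403–419.

[8] Guzmán, C.; Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* **31** (2015), 1–14.

[9] Halpern, B. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* **73** (1967), 957–961.

[10] Hsieh, Y.-G.; Iutzeler, F.; Malick, J.; Mertikopoulos, P. On the convergence of single-call stochastic extra-gradient methods. *Advances in Neural Information Processing Systems* **32**, 2019.

[11] Hundal, H. S. An alternating projection that does not converge in norm. *Nonlinear Anal.* **57** (2004), 35–61.

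[12] Korpelevich, G. M. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody* **12** (1976), 747–756.

[13] Kraikaew, R.; Saejung, S. Strong convergence of the Halpern subgradient extragradient method for solving variational inequalities in Hilbert spaces. *J. Optim. Theory Appl.* **163** (2014), 399–412.

[14] Nadezhkina, N.; Takahashi, W. Strong convergence theorem by a hybrid method for nonexpansive mappings and Lipschitz-continuous monotone mappings. *SIAM J. Optim.* **16** (2006), 1230–1241.

[15] Nemirovski, A. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.* **15** (2004), 229–251.

[16] Nemirovsky, A. S.; Yudin, D. B. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[17] Popov, L. D. A modification of the Arrow-Hurwicz method for search of saddle points. *Mat. Zametki* **28** (1980), 777–784.

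[18] Shor, N. Z. *Minimization Methods for Non-Differentiable Functions.* Springer, 1985.

[19] Solodov, M. V.; Svaiter, B. F. Forcing strong convergence of proximal point iterations in a Hilbert space. *Math. Program.* **87** (2000), 189–202.

[20] Solodov, M. V.; Tseng, P. Modified projection-type methods for monotone variational inequalities. *SIAM J. Control Optim.* **34** (1996), 1814–1830.

[21] Wang, J.; Xu, H.-K. Stepsize choice for Korpelevich's and Popov's extragradient algorithms for convex-concave minimax problems. *Carpathian J. Math.* **39** (2023), 315–323.

[22] Xu, H.-K. Averaged mappings and the gradient-projection algorithm. *J. Optim. Theory Appl.* **150** (2011), 360–378.
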